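\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\textsc{CC}\xspace}
\newcommand{\CCC}{\textsc{CCC}\xspace}
\newcommand{\WCCC}{\textsc{WCCC}\xspace}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\chipre}{\chi_\mathsf{pre}}
\newcommand{\Eadm}{E_\mathsf{adm}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\dfc}{\mathsf{def}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\title{Lower Bounds on Preclustering\\ for (Weighted) Chromatic Correlation Clustering}
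\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many recent algorithms for \textsc{Correlation Clustering} start by \emph{preclustering}: they fix groups of vertices and list \emph{admissible} edges between the groups, so that some $(1+\eps)$-approximate solution needs no other pair inside a cluster. Abbasi, An, Byrka, Lee, and Shin showed that $O(\eps^{-2})\,\opt$ admissible edges suffice for the weighted chromatic problem, and that they can be chosen without looking at the colors.

We show how far this bound can be lowered. Unless $\NP=\RP$, every polynomial-time algorithm needs $\Omega(\eps^{-1})\,\opt$ admissible edges, even with one color and no weights. With an unbounded number of colors, color-oblivious constructions unconditionally need $\Omega\bigl(\eps^{-1}\frac{\log(1/\eps)}{\log\log(1/\eps)}\bigr)\opt$. We also give a color-oblivious construction with $O(\eps^{-4/3})\,\opt$. Our bounds meet when each vertex may be non-admissible to a $\delta$ fraction of its cluster: the best color-oblivious bound is then $\Theta(\frac{1}{\eps\delta})\,\opt$ for $\frac{\log\log(1/\eps)}{\log(1/\eps)}\le\delta\le\frac1{1200}$.
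\end{abstract}

\section{Introduction}
The input to \textsc{Correlation Clustering} (\CC) is a complete graph with a sign on every edge, and the task is to partition the vertices so that as few edges as possible are ``$+$'' edges between clusters or ``$-$'' edges inside a cluster~\cite{BBC}. In \textsc{Chromatic Correlation Clustering} (\CCC), both the ``$+$'' edges and the clusters carry colors, and a ``$+$'' edge is satisfied only inside a cluster of its own color~\cite{BGGTU}. Abbasi, An, Byrka, Lee, and Shin~\cite{AABLS} introduced a weighted version (\WCCC), in which each edge carries a probability distribution over the labels.

The best approximation ratios for these problems rely on the \emph{cluster LP}. For \CC, Cao et al.~\cite{CCLLNV} obtained $1.485+\eps$, Garc\'ia-Soriano and Schohn~\cite{GS} obtained $1.3865+\eps$, and Azizeddin and Kipouridis~\cite{AK} showed that the integrality gap is $4/3$ and went slightly below it with an SDP. The chromatic version of the LP gives $1.64$ for \CCC~\cite{LFL} and $2+\eps$ for \WCCC~\cite{AABLS}.

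The LP has exponential size, and the solvers in~\cite{CCLLNV,LFL,AABLS} all begin with \emph{preclustering}. This step groups vertices that belong together and declares at most $f(\eps)\,\opt$ of the other pairs \emph{admissible}, in such a way that some $(1+\eps)$-approximate solution separates every remaining pair. An error proportional to the number of admissible edges can then be charged to the optimum. Cohen-Addad, Lee, Li, and Newman~\cite{CLLN} introduced the technique with $f(\eps)=\mathsf{poly}(1/\eps)$, and Cao et al.~\cite{CCLLNV} achieved $f(\eps)=O(\eps^{-2})$. It is also used in combinatorial, sublinear-time, and dynamic algorithms~\cite{CLPTYZ,Sub,Dyn}.

Abbasi et al.~\cite{AABLS} extended the bound $O(\eps^{-2})$ to \WCCC. The factor $f$ enters the exponent of their running time, as their LP has $\Theta((f/\eps)^4)$ levels. Unlike the construction in~\cite{LFL}, theirs is \emph{color-oblivious}: once the groups are fixed, the admissible edges depend only on the total ``$+$'' weight of each pair. This raises two questions. How small can $f$ be? And how small can it be if the colors are ignored? We are not aware of an earlier lower bound for either. An unrestricted algorithm could output an optimal clustering and no admissible edge, so a lower bound must limit either time or information.

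In this paper, we prove a lower bound of each kind. First, unless $\NP=\RP$, every polynomial-time algorithm has $f(\eps)=\Omega(1/\eps)$, already for unweighted \CC (Theorem~\ref{thm:hard}). Second, when the number of colors is unbounded, every color-oblivious construction has
\[
    f(\eps)=\Omega\left(\frac{\lambda(\eps)}{\eps}\right),
    \qquad\text{where }\lambda(\eps):=\frac{\ln(1/\eps)}{\ln\ln(1/\eps)},
\]
regardless of its running time (Theorem~\ref{thm:obl}). Hence no such construction attains $O(1/\eps)$. The example combines projective planes with the Hadamard code. In the other direction, we give a polynomial-time color-oblivious construction for \WCCC with $f(\eps)=O(\eps^{-4/3})$ (Theorem~\ref{thm:upper}). This improves on $O(\eps^{-2})$ for \CC as well.

A gap remains between these bounds, and we do not close it. We do show that it comes from a small fraction of the pairs in each cluster. Suppose that every vertex may be non-admissible to a $\delta$ fraction of its cluster. Then our construction achieves $f=O(\frac1{\eps\delta})$. This is optimal among color-oblivious constructions for $1/\lambda(\eps)\le\delta\le1/1200$. For fixed $0<\delta\le1/20$, it is optimal among all polynomial-time algorithms unless $\NP=\RP$. The LP solver of~\cite{AABLS} uses $\delta=0$. None of our results is a lower bound on the approximation ratio itself.

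Two recent papers are close to our upper bound. Fan, Lee, and Lee~\cite{FLL} define admissibility through random walks of constant length, obtaining a $\mathsf{poly}(1/\eps)$ bound for pseudometric weights. Garc\'ia-Soriano and Schohn~\cite{GS} avoid preclustering by locating an unknown cluster in a few rounds of neighborhood expansion. Both use the fact that every cut of an optimal cluster is at least half positive. We use this fact, the random-walk test, and the removal of weakly attached vertices from~\cite{CCLLNV}. The exponent $4/3$ comes from a new trade-off between walks of length two and three.

\section{Problem definitions}\label{sec:def}
An instance of \WCCC consists of a complete graph $(V,E)$, a color set $L$, and nonnegative weights $w^\ell(e)$ for $\ell\in L\cup\{-\}$ that sum to $1$ on every edge $e$. Let $w^+(e):=1-w^-(e)$. A solution is a partition $\cC$ of $V$ with a coloring $\chi:\cC\to L$. An edge $e$ costs $w^+(e)$ if it joins two clusters, and $1-w^{\chi(C)}(e)$ if it lies inside a cluster $C$. The minimum total cost is $\opt$. \CCC is the case of weights in $\{0,1\}$, where we write $E^+$ for the set of edges with $w^+(e)=1$. \CC is \CCC with one color.

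Weights extend to sets by summation, and a vertex has weight $0$ to itself. Let $\gain^\ell(T):=\sum_{e\subseteq T}(w^\ell(e)-w^-(e))$ for $T\subseteq V$. Then
\begin{equation}\label{eq:gain}
    \textstyle \cost(\cC,\chi)=w^+(E)-\sum_{C\in\cC}\gain^{\chi(C)}(C),
\end{equation}
and in particular $\opt\le w^+(E)$.

\begin{definition}[Preclustered instance~\cite{AABLS}]
A \emph{preclustered instance} $(\cK,\chipre,\Eadm)$ consists of a partition $\cK$ of $V$ into \emph{preclusters}, a color $\chipre(K)$ for each precluster with $|K|>1$, and a set $\Eadm$ of \emph{admissible} edges between different preclusters. Edges inside a precluster are \emph{atomic}, and all remaining edges are \emph{non-admissible}.
\end{definition}

\begin{definition}[Good preclustered instance]\label{def:good}
A solution \emph{$\delta$-respects} $(\cK,\chipre,\Eadm)$ if
\begin{itemize}
    \item each precluster $K$ with $|K|>1$ lies in a cluster of color $\chipre(K)$; and
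    \item for each cluster $C$ and each $u\in C$, at most $\delta|C|$ edges from $u$ to $C$ are non-admissible.
\end{itemize}
The preclustered instance is \emph{$(\eps,\delta,f)$-good} if $|\Eadm|\le f\cdot\opt$ and some solution of cost at most $(1+\eps)\,\opt$ $\delta$-respects it.
\end{definition}

In these terms, Abbasi et al.\ compute an $(\eps,0,O(\eps^{-2}))$-good preclustered instance. A lower bound for any $\delta\ge0$ also holds for $\delta=0$. We will need the following properties of their preclusters.

\begin{fact}[{\cite[Section 5.1 and Appendix B]{AABLS}}]\label{fact:pre}
There are constants $\eta<1/13$ and $c_0\ge1$ and a polynomial-time procedure that computes, for a \WCCC instance, $(\cK,\chipre)$ with the following properties.\footnote{In the weighted proof of (P2), the edges inside $K$ whose cluster changes color must also be charged. The bound on the weight of labels other than $\chipre(K)$, which that proof already uses, covers them. If the procedure starts from a randomized approximation algorithm, (P3) holds with high probability.}
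\begin{enumerate}
    \item[(P1)] If $|K|>1$ and $u\in K$, then $w^{\chipre(K)}(u,K)>(1-\eta)(|K|-1)$ and $w^+(u,V\setminus K)<\eta(|K|-1)$.
    \item[(P2)] If $|K|>1$, every optimal solution has a cluster $C\supseteq K$ of color $\chipre(K)$, and $|C\setminus K|<2\eta|K|$.
    \item[(P3)] The total $w^+$-weight of the edges between different preclusters is at most $c_0\,\opt$.
\end{enumerate}
\end{fact}

\begin{definition}[Color-oblivious construction]
A \emph{color-oblivious construction} takes $(\cK,\chipre)$ from Fact~\ref{fact:pre} and chooses $\Eadm$ as a function of $V$, $w^+$, $\cK$, $\eps$, and $\delta$ alone. It may be randomized, and its running time is unrestricted.
\end{definition}

\section{A lower bound for polynomial-time algorithms}\label{sec:hard}
This section proves the following theorem.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following holds for every fixed $\eps\in(0,c)$. If a randomized polynomial-time algorithm outputs an $(\eps,\frac1{20},\frac c\eps)$-good preclustered instance with probability at least $2/3$ on every instance of \CC, then $\NP=\RP$.
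\end{theorem}

The basic gadget is a star with $2k$ leaves, where $k=\Theta(1/\eps)$, whose center gains most by taking two leaves. It has $O(k)$ ``$+$'' edges but $\Theta(k^2)$ pairs of leaves. We tie each leaf to a formula so that it is available only if the formula is satisfiable. A short list of admissible edges then rules out most pairs of formulas, which lets us prune a search for a satisfying assignment. Pruning of this kind goes back to Selman~\cite{Sel}.

\textbf{Formulas with a switch.}
The next lemma follows from the PCP theorem and the expander technique of Papadimitriou and Yannakakis~\cite{PY}. Its proof is in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:switch}
There is a constant $\mu\in(0,1]$ with the following property. Given Boolean formulas $\psi_1,\dots,\psi_{2k}$, one can compute in polynomial time an integer $n$ and CNF formulas $\Phi_1,\dots,\Phi_{2k}$ on disjoint variables. Each $\Phi_j$ has at most $4n$ variables, including designated ones $y_{j,1},\dots,y_{j,n}$. Each clause has at most four literals, on distinct variables, and each variable is in at most $17$ clauses. Moreover:
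\begin{enumerate}
    \item $\Phi_j$ has a satisfying assignment with all $y_{j,t}$ false;
    \item if $\psi_j$ is satisfiable, $\Phi_j$ also has one with all $y_{j,t}$ true; and
    \item if $\psi_j$ is unsatisfiable, every assignment violates at least $\mu\,|\{t\mid y_{j,t}\text{ is true}\}|$ clauses of $\Phi_j$.
\end{enumerate}
\end{lemma}

\textbf{Construction.}
We describe the graph $G=(V,E^+)$ of ``$+$'' edges. Its variable gadget is the ring of triangles from the standard reduction to three-dimensional matching~\cite{GJ}.
\begin{itemize}
    \item Each variable $x$ has a \emph{ring}: a cycle of $36$ \emph{core} vertices and, for each cycle edge, a \emph{tip} adjacent to both of its ends. Around the cycle, the tips alternately represent $x$ and $\neg x$.
    \item Each clause has a \emph{clause vertex}, adjacent to one tip for each of its literals.
    \item Each $t\in[n]$ has a \emph{star}: two adjacent \emph{centers}, and \emph{leaves} $v_{1,t},\dots,v_{2k,t}$ adjacent to both centers.
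    \item Each leaf $v_{j,t}$ has a \emph{guard}, adjacent to $v_{j,t}$ and to a tip representing $y_{j,t}$.
\end{itemize}
Each literal has $18$ tips, so we can ensure that no tip is adjacent to two clause vertices or guards. We have $|E^+|\le c_1kn$ for an absolute constant $c_1$.

Give each core vertex the price $\pi=3/2$, each clause vertex and guard the price $1$, each center the price $2$, and each tip and leaf the price $0$. The \emph{deficit} of $T\subseteq V$ is $\dfc(T):=\pi(T)-\gain(T)$. By~\eqref{eq:gain},
\begin{equation}\label{eq:def}
    \textstyle\cost(\cC)=|E^+|-\pi(V)+\sum_{C\in\cC}\dfc(C).
\end{equation}
A \emph{tile} is a single tip or leaf, a clause vertex or guard with one of its neighbors, a triangle of a ring, or the two centers of a star with two of its leaves. Every tile has deficit $0$.

\begin{lemma}\label{lem:tiles}
Every $T\subseteq V$ has $\dfc(T)\ge0$ and can be partitioned into tiles and at most $6\,\dfc(T)$ leftover vertices. If $|T|\ge20$, then $\dfc(T)\ge|T|$.
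\end{lemma}
\begin{proof}
Split $T$ repeatedly along cuts with at least as many ``$-$'' edges as ``$+$'' edges. This does not increase the total deficit. In a final part $S$ with $|S|\ge2$, every vertex has at least $|S|/2$ neighbors, so any two non-adjacent vertices of $S$ have two common neighbors in $S$.

Every $4$-cycle of $G$ lies within a star. Indeed, a ring has none, and two neighbors of a clause vertex or guard have no other common neighbor. Thus, if $S$ is not a clique, its non-adjacent pairs are pairs of leaves of a star, and it contains both centers of that star. All other vertices of $S$ are adjacent to these centers, so they are leaves. A leaf then has two neighbors in $S$, which gives $|S|=4$. Hence $S$ is a tile.

The cliques that are not tiles are the single vertices of positive price; the edges core--tip, center--leaf, core--core, and center--center, of deficits $\frac12$, $1$, $2$, and $3$; and two centers with one leaf, of deficit $1$. Each has at most three vertices and deficit at least $\frac12$. This proves the first claim.

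All vertices except the centers have degree at most $4$, and the center--center edges form a matching. So $T$ spans at most $4|T|$ edges of $G$, and $\gain(T)\le8|T|-\binom{|T|}2\le-|T|$ for $|T|\ge20$.
\end{proof}

\begin{lemma}\label{lem:stars}
Suppose that exactly two of the formulas, $\psi_i$ and $\psi_{i'}$, are satisfiable. Then, in every solution of cost $\opt+\Delta$, the leaves $v_{i,t}$ and $v_{i',t}$ share a cluster of size less than $20$ for all but at most $223\Delta/\mu$ indices $t$.
\end{lemma}
\begin{proof}
We first partition $V$ into tiles. Take a satisfying assignment of all the $\Phi_j$ in which $y_{j,t}$ is true exactly for $j\in\{i,i'\}$. In each ring, use the triangles whose tips represent the false literal. Pair every clause vertex with a tip of a true literal. Pair the guard of $v_{j,t}$ with its tip if $j\in\{i,i'\}$, and with its leaf otherwise. Put $v_{i,t}$ and $v_{i',t}$ with their centers, and leave the remaining tips alone. By~\eqref{eq:def} and Lemma~\ref{lem:tiles}, $\opt=|E^+|-\pi(V)$.

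A solution of cost $\opt+\Delta$ therefore has total deficit $\Delta$. Apply Lemma~\ref{lem:tiles} to each of its clusters, leaving at most $6\Delta$ vertices over. Call a ring \emph{intact} if none of its core vertices is left over. The core of an intact ring is covered by alternate triangles, whose tips all represent the same literal; we set this literal to false. We set the other variables arbitrarily.

Call a clause vertex or guard \emph{spoiled} if it is left over or adjacent to a ring that is not intact. At most $18\cdot6\Delta=108\Delta$ vertices are spoiled. An unspoiled clause vertex shares a tile with a tip, which must represent a true literal. So at most $108\Delta$ clauses are violated. By Lemma~\ref{lem:switch}, at most $108\Delta/\mu$ variables $y_{j,t}$ with $j\notin\{i,i'\}$ are true.

Discard an index $t$ if it has such a true variable, a spoiled guard, a leftover center, or a center in a cluster of size at least $20$. Clusters of that size contain at most $\Delta$ vertices in total. We thus discard at most $(108/\mu+108+6+1)\Delta\le223\Delta/\mu$ indices.

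Consider any other $t$. For $j\notin\{i,i'\}$, the tip adjacent to the guard of $v_{j,t}$ is covered by a ring triangle, so the guard shares its tile with $v_{j,t}$. The tile of the two centers must therefore contain $v_{i,t}$ and $v_{i',t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $k:=\lfloor\mu/(446c_1\eps)\rfloor$ and $f:=c/\eps$. Choose $c$ so small that $k\ge2$ and $f+3\le k/(8c_1)$ for all $\eps<c$.

Suppose that exactly one formula $\psi_i$ with $i\le k$ and exactly one formula $\psi_{i'}$ with $i'>k$ are satisfiable. Run the algorithm on $G$, and let $F$ be the set of atomic and admissible edges. Call a pair $(j,j')$ with $j\le k<j'$ \emph{popular} if $v_{j,t}v_{j',t}\in F$ for at least $n/2$ indices $t$.

Assume that the output is good, and consider the solution from Definition~\ref{def:good}. Its cost exceeds $\opt$ by at most $\eps c_1kn$, and its clusters of size less than $20$ contain no non-admissible edge. By Lemma~\ref{lem:stars} and the choice of $k$, the pair $(i,i')$ is popular. Moreover, the solution keeps all atomic edges inside clusters, so there are at most $|E^+|+(1+\eps)\,\opt\le3|E^+|$ of them. Hence $|F|\le(f+3)c_1kn$, and at most $2(f+3)c_1k\le k^2/4$ pairs are popular.

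Now repeat the algorithm polynomially many times, treating a run with more than $k^2/4$ popular pairs as having none. Keep the pairs that are popular in at least half of the runs. At most $k^2/2$ pairs are kept, and $(i,i')$ is among them except with exponentially small probability.

Let $\varphi$ be a formula with a unique satisfying assignment. We maintain at most $k^2/2$ distinct bit strings of equal length, one of which is a prefix of that assignment. We start with the empty string. In each step, extend every string by both $0$ and $1$, and place the results in distinct cells of a $k\times k$ table. Let $\psi_j$ say that an assignment satisfies $\varphi$ and extends a string in row $j$, and let $\psi_{k+j}$ say the same for column $j$. Exactly one row and one column give satisfiable formulas. The procedure above thus selects at most $k^2/2$ cells, including the correct one.

Once the strings have full length, we test each of them. This is a polynomial-time algorithm that accepts uniquely satisfiable formulas with high probability and never accepts unsatisfiable ones. By the theorem of Valiant and Vazirani~\cite{VV}, such an algorithm implies $\NP=\RP$.
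\end{proof}

\section{A lower bound for color-oblivious constructions}\label{sec:obl}
We now show that a construction that cannot see the colors needs more than $O(1/\eps)\,\opt$ edges when $\delta$ is small.

\begin{theorem}\label{thm:obl}
There is a constant $c>0$ such that the following holds for every sufficiently small $\eps>0$ and every $\delta\in[0,\frac1{1200}]$. Let $f:=\frac c\eps\min\{\frac1\delta,\lambda(\eps)\}$, where $\frac10=\infty$. For every color-oblivious construction, there is an instance of \CCC on which its output is $(\eps,\delta,f)$-good with probability at most $1/10$. The number of colors in this instance depends on $\eps$ and $\delta$.
\end{theorem}

\textbf{Sketch of analysis.}
We fix a graph of ``$+$'' edges and use the colors to hide disjoint clusters in it. Each consists of a constant-size \emph{hub} and a complete bipartite graph $K_{m,m}$ minus a perfect matching. The missing matching has to be admissible.

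The two ends of a missing edge have only the hub as common neighbors in the cluster. If hubs have degree $\Theta(D)$, there are $\Theta(D^2)$ candidates for that edge, which forces $f=\Omega(D)$. Losing the matching costs $\Omega(m)$ per hub, which corresponds to $\eps\approx m/D$, provided that the hub edges make up a constant fraction of the graph. The difficulty is this proviso: all candidate clusters together must use few bipartite edges. Projective planes and the Hadamard code achieve this.

\textbf{Parameters.}
Let $m$ be the largest power of two not exceeding $\min\{\frac1{9\delta},\frac{\lambda(\eps)}5\}$. For small $\eps$, we have $128\le m\le\ln(1/\eps)$. Let $r:=m-1$ and $x:=(\frac m{60\eps})^{1/r}$. Then $\ln x\ge\ln(1/\eps)/m\ge5\ln\ln(1/\eps)$. So $x\ge m^5$, and $x\to\infty$ as $\eps\to0$.

For all large $x$, there is a prime $q$ with $x-x^{3/4}\le q+1\le x$~\cite{Ing}. Let $D:=(q+1)^r$. Since $x^{-1/4}\le1/m$ and $(1-1/m)^{r}\ge1/e$, we have
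\begin{equation}\label{eq:par}
    q\ge m^4\qquad\text{and}\qquad\frac m{200\eps}\le D\le\frac m{60\eps}.
\end{equation}
It therefore suffices to prove the theorem with $f=D/5000$.

\textbf{Construction.}
The projective plane of order $q$ has $q^2+q+1$ points and equally many lines. Each point lies on $q+1$ lines, each line has $q+1$ points, and two distinct lines meet in exactly one point.

Let $I:=\mathbb F_2^{\log_2m}$, and index the coordinates of $r$-tuples by the nonzero $s\in I$. A tuple of points is \emph{incident} to a tuple of lines if incidence holds in every coordinate. There are $M:=(q^2+q+1)^r$ tuples of each kind, and each is incident to $D$ tuples of the other kind. Let $N:=\lfloor M/m^3\rfloor$, and draw distinct tuples of points $z_1,\dots,z_N$ uniformly at random. The graph $G=(V,E^+)$ is as follows.
\begin{itemize}
    \item It has two copies $A$ and $B$ of the set of all tuples of lines. Vertices $a\in A$ and $b\in B$ are adjacent if the set of coordinates where they differ is $\{s\ne0\mid\langle i,s\rangle=0\}$ for some nonzero $i\in I$.
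    \item For each $\nu\in[N]$, it has a \emph{hub} $H_\nu$. This is a clique of $12$ vertices, each adjacent to all vertices of $A\cup B$ incident to $z_\nu$.
\end{itemize}
Adjacent tuples differ in $m/2-1$ coordinates, so the number of edges between $A$ and $B$ is
\[
    M(m-1)(q^2+q)^{m/2-1}\le\frac{MmD}{q+1}\le\frac{MD}{m^3}\le2ND.
\]
For every coloring of $E^+$, we therefore have
\begin{equation}\label{eq:edges}
    \opt\le|E^+|\le2ND+24ND+66N\le27ND.
\end{equation}

We next choose the colors. Independently for each $\nu$ and $s$, draw a uniformly random ordered pair $(l^0_{\nu,s},l^1_{\nu,s})$ of distinct lines through $z_\nu(s)$. For $i\in I$, define $a_{\nu,i}\in A$ and $b_{\nu,i}\in B$ by
\[
    a_{\nu,i}(s):=l_{\nu,s}^{\langle i,s\rangle}\qquad\text{and}\qquad b_{\nu,i}(s):=l_{\nu,s}^{1-\langle i,s\rangle}.
\]
The tuples $a_{\nu,i}$ and $b_{\nu,j}$ differ at $s$ if and only if $\langle i+j,s\rangle=0$. So they are adjacent if and only if $i\ne j$. We call the $m$ pairs $a_{\nu,i}b_{\nu,i}$ the \emph{missing edges} of $\nu$.

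Let $P_\nu:=H_\nu\cup\{a_{\nu,i},b_{\nu,i}\mid i\in I\}$, a set of $2m+12$ vertices. Call $\nu$ \emph{clean} if $P_\nu$ is disjoint from every other $P_{\nu'}$. For each clean $\nu$, give the color $\nu$ to all ``$+$'' edges inside $P_\nu$. Give every other ``$+$'' edge its own \emph{private} color.

In this instance, all preclusters from Fact~\ref{fact:pre} are singletons. Indeed, by (P1), a vertex in a larger precluster has one color on more than half of its ``$+$'' edges. Here, each vertex has at most $2m+11$ edges of any one color, and its degree is at least $q\ge m^4$. Consequently, \emph{conditioned on $z_1,\dots,z_N$, the set $\Eadm$ chosen by a color-oblivious construction is independent of the lines $l^0_{\nu,s},l^1_{\nu,s}$.}

Call $\nu$ \emph{blocked} if it is clean and at least $m/2$ of its missing edges are non-admissible.

\begin{lemma}\label{lem:blocked}
With probability at least $9/10$, either $|\Eadm|>ND^2/160$ or at least $N/2$ indices are blocked.
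\end{lemma}
\begin{proof}
Fix $\nu\ne\nu'$ and $i,j\in I$, and condition on $z_\nu$ and $a_{\nu,i}$. The tuple $z_{\nu'}$ is incident to $a_{\nu,i}$ with probability $\frac{D-1}{M-1}\le\frac DM$. If it is, then $a_{\nu',j}=a_{\nu,i}$ with probability $1/D$. The same holds in $B$. By the union bound, $\nu$ fails to be clean with probability at most $2m^2N/M\le2/m\le1/64$.

Now condition on $z_1,\dots,z_N$ and on $\Eadm$, and assume $|\Eadm|\le ND^2/160$. Let $\Omega_\nu$ be the set of pairs $(a,b)\in A\times B$ such that, for every $s$, the lines $a(s)$ and $b(s)$ are distinct and meet at $z_\nu(s)$. Each missing edge of $\nu$ is uniform on $\Omega_\nu$. The sets $\Omega_\nu$ are pairwise disjoint, and each has size $(q^2+q)^r\ge D^2(1-\frac r{q+1})\ge D^2/2$.

The expected total number of admissible missing edges is thus at most $2m|\Eadm|/D^2\le mN/80$. So, in expectation, at most $N/40$ indices have more than $m/2$ of them.

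Let $X$ be the number of unblocked indices if $|\Eadm|\le ND^2/160$, and $0$ otherwise. We have shown that $\mathbb E[X]\le N/64+N/40\le N/20$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:loss}
If $b$ indices are blocked, every $\delta$-respecting solution costs at least $\opt+mb$.
\end{lemma}
\begin{proof}
We first simplify the solution without increasing its cost. Suppose that a cluster $T$ has $n_A$ vertices in $A$, $n_B$ in $B$, and $n_H$ in hubs. The number of ``$-$'' edges in $T$ is at least
\[
    \binom{n_A}2+\binom{n_B}2+\frac{n_H(n_H-12)}2\ge\frac{|T|^2}6-6|T|.
\]
If $|T|\ge9m$, this is at least $|T|^2/7>3m^2$, whereas each color appears on at most $\binom{2m+12}2\le3m^2$ edges. Such a cluster has negative gain, and we break it into singletons.

Every remaining cluster has $\delta|T|<1$, so it contains no non-admissible edge. From each of them, we split off as singletons the vertices that are not incident to any edge of the cluster's color. Now every non-singleton cluster is either an edge with its private color, or a subset of a clean $P_\nu$ with color $\nu$.

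If $T\subseteq P_\nu$ contains $p$ missing edges, then
\begin{align*}
    \gain^\nu(T)&=\binom{n_H}2+n_H(n_A+n_B)+n_An_B-2p-\binom{n_A}2-\binom{n_B}2\\
    &=\binom{n_H}2+\Bigl(n_H+\frac12\Bigr)(n_A+n_B)-\frac{(n_A-n_B)^2}2-2p.
\end{align*}
In particular, $\gain^\nu(P_\nu)=66+23m$. If $\nu$ is blocked, then $P_\nu$ contains a matching of $m/2$ non-admissible edges, so each cluster of color $\nu$ has $n_A+n_B\le3m/2$. These clusters have total gain at most $66+12\cdot\frac{3m}2+m=66+19m$. The clusters of private colors that meet $P_\nu$ have total gain at most $2m+12$.

Dissolving all of these clusters and forming $P_\nu$ with color $\nu$ lowers the cost by at least $2m-12\ge m$. The sets $P_\nu$ of blocked indices are disjoint, so we can do this for each of them in turn. The resulting solution still costs at least $\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
If $|\Eadm|>ND^2/160$, then $|\Eadm|>\frac D{5000}\,\opt$ by~\eqref{eq:edges}. If at least $N/2$ indices are blocked, then by Lemma~\ref{lem:loss} every $\delta$-respecting solution exceeds $\opt$ by at least $mN/2$, whereas $\eps\,\opt\le27\eps ND\le\frac{27}{60}mN$ by~\eqref{eq:par} and~\eqref{eq:edges}. In both cases, the output is not good.

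By Lemma~\ref{lem:blocked}, the output is therefore good with probability at most $1/10$ on our random instance. The same bound then holds for some fixed instance.
\end{proof}

\section{Constructing fewer admissible edges}\label{sec:upper}
We complement the lower bounds with the following theorem.

\begin{theorem}\label{thm:upper}
For all $\eps\in(0,1]$ and $\delta\in[0,1)$, there is a polynomial-time color-oblivious construction whose output on every instance of \WCCC is $(\eps,\delta,f)$-good with $f=O(\min\{\eps^{-4/3},\frac1{\eps\delta}\})$.
\end{theorem}

This needs a different test from that of~\cite{CCLLNV,AABLS}, for which the bound $\eps^{-2}$ is tight (see Appendix~\ref{app:upper}).

Throughout this section, let $w:=w^+$ and $a(e):=2w(e)-1$, and write $a(u,C)$ for $a(u,C\setminus\{u\})$. We have $w^\ell(e)-w^-(e)\le a(e)$ for every color $\ell$. Hence splitting a cluster $C$ into $X$ and $C\setminus X$, with the same color, increases the cost by at most $a(X,C\setminus X)$.

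\textbf{Algorithm description.}
Let $U$ be the set of vertices in singleton preclusters. For each precluster $K$ with $|K|>1$, let $N(K):=\{v\in U\mid w(v,K)\ge|K|/3\}$. We admit all edges inside $K\cup N(K)$ that are not inside $K$.

For $x\in U$, let $d(x):=w(x,U)$, and let $\vol(C):=\sum_{x\in C}d(x)$. For $u,v\in U$, define
\begin{equation}\label{eq:sigma}
    \sigma(u,v):=w(uv)+\sum_x\frac{w(ux)\,w(xv)}{d(x)}+\sum_{x,y}\frac{w(ux)\,w(xy)\,w(yv)}{d(x)\,d(y)},
\end{equation}
where $x$ and $y$ range over the vertices of $U$ with $d>0$. Let
\[
    \theta:=\frac\eps{402c_0}\qquad\text{and}\qquad\rho:=\max\Bigl\{\frac{\theta^{4/3}}{100},\frac{\theta\delta}{16}\Bigr\}.
\]
We also admit every edge $uv\subseteq U$ with $\sigma(u,v)\ge\rho$.

\textbf{Analysis.}
We first bound the number of admissible edges and handle the non-singleton preclusters.

\begin{lemma}\label{lem:count}
We have $|\Eadm|=O(1/\rho)\,\opt$. Moreover, a cluster of an optimal solution that is not contained in $U$ contains no non-admissible edge.
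\end{lemma}
\begin{proof}
Each of the three terms of~\eqref{eq:sigma} sums to $\vol(U)$ over $(u,v)\in U^2$, and $\vol(U)\le2c_0\,\opt$ by (P3). So the test on $\sigma$ admits at most $3c_0\,\opt/\rho$ edges.

For $|K|>1$, property (P1) gives $|N(K)|\le3w(K,V\setminus K)/|K|<|K|$. Thus $K$ contributes at most $2|K||N(K)|\le6w(K,V\setminus K)$ edges. By (P3), these contributions add up to at most $12c_0\,\opt$.

For the second claim, let $C\supseteq K$ be an optimal cluster with $|K|>1$. If $C$ contained another non-singleton precluster $K'$, then (P2) would give both $|K'|<2\eta|K|$ and $|K|<2\eta|K'|$, which is impossible. So $C\setminus K\subseteq U$. Every $v\in C\setminus K$ has $a(v,C)\ge0$ by optimality. Hence
\[
    w(v,K)\ge\frac{|C|-1}2-(|C\setminus K|-1)>\frac{1-2\eta}2\,|K|>\frac{|K|}3,
\]
and $C\subseteq K\cup N(K)$.
\end{proof}

For nonempty $C\subseteq U$, let $\kappa(C)$ be the $\lceil|C|/200\rceil$-th largest of the values $d(x)$ with $x\in C$. Fewer than $|C|/200$ vertices of $C$ have $d(x)>\kappa(C)$. Call a set $C\subseteq U$ with $|C|\ge2$ \emph{stable} if
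\begin{enumerate}
    \item[(S1)] $a(X,C\setminus X)>0$ for every nonempty $X\subsetneq C$; and
    \item[(S2)] $a(u,C)>\theta\,(d(u)+\kappa(C))$ for every $u\in C$.
\end{enumerate}

\begin{lemma}\label{lem:stable}
The clusters of an optimal solution that are contained in $U$ can be split into singletons and stable sets while increasing the cost by at most $\eps\,\opt$.
\end{lemma}
\begin{proof}
While a non-singleton cluster in $U$ violates (S1) or (S2), split off the violating set $X$ or vertex $u$. A split of the first kind does not increase the cost. A split of the second kind increases it by at most $\theta(d(u)+\kappa(C))$.

Consider the multiset with $200$ copies of $d(x)$ for each $x\in C$, and let $\Psi(C)$ be the sum of its $|C|$ largest elements. The smallest of these elements is $\kappa(C)$. Therefore
\[
    \Psi(C)\le200\,\vol(C),\qquad\Psi(X)+\Psi(C\setminus X)\le\Psi(C),\qquad\Psi(C\setminus\{u\})\le\Psi(C)-\kappa(C).
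\]
Take as a potential the sum of $\vol(C)+\Psi(C)$ over the non-singleton clusters in $U$. It never increases, and a split of the second kind lowers it by at least $d(u)+\kappa(C)$. The total increase in cost is thus at most $201\,\theta\,\vol(U)\le\eps\,\opt$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:walk}
Let $C$ be stable and $u\in C$.
\begin{enumerate}
    \item At most $\delta|C|$ vertices $v\in C\setminus\{u\}$ have $\sigma(u,v)<\theta\delta/16$.
    \item Every $v\in C\setminus\{u\}$ has $\sigma(u,v)\ge\theta^{4/3}/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s:=|C|$ and $\kappa:=\kappa(C)$. By (S2), $0<d(x)<s/\theta$ for all $x\in C$. Since $\sigma(u,v)\ge w(uv)$, we only need to consider vertices $v$ with $w(uv)<1/4$. For such a $v$ and for $x\in C$, let $\alpha_x:=w(ux)$ and $\beta_x:=w(vx)$, and define
\[
    t_v:=\sum_{x\in C}\alpha_x\beta_x\qquad\text{and}\qquad\bar t_v:=\sum_{x\in C}(1-\alpha_x)(1-\beta_x).
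\]
We have $t_v-\bar t_v=\sum_x(\alpha_x+\beta_x-1)=\frac12(a(u,C)+a(v,C))-1$. The terms $x=u$ and $x=v$ alone give $\bar t_v>3/2$. Hence $t_v>\frac12+\frac12(a(u,C)+a(v,C))$ and $\bar t_v<t_v+1$. Together with (S2), this yields
\begin{equation}\label{eq:t}
    t_v>\max\{\tfrac12,\theta\kappa\},\qquad\bar t_v<3t_v,\qquad0<a(u,C),\,a(v,C)<2t_v.
\end{equation}
Moreover, the second term of~\eqref{eq:sigma} gives
\begin{equation}\label{eq:two}
    \sigma(u,v)\ge\theta\,t_v/s.
\end{equation}

For the first statement, let $X$ be the set of vertices in question, and let $v\in X$. By~\eqref{eq:two}, $t_v<\delta s/16$. Since $\beta_x\ge(1-\alpha_x)-(1-\alpha_x)(1-\beta_x)$ and $\alpha_x<1/4$ on $X$, we have $w(v,X)\ge\frac34|X|-\bar t_v$. By~\eqref{eq:t}, it follows that $a(v,X)\ge|X|/2-6t_v$, and so
\[
    a(v,C\setminus X)=a(v,C)-a(v,X)<8t_v-\frac{|X|}2<\frac{\delta s-|X|}2.
\]
Note that $u\notin X$. If $|X|>\delta s$, then summing over $v\in X$ contradicts (S1).

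For the second statement, we may assume by~\eqref{eq:two} that $t_v<s/100$. The neighborhoods of $u$ and $v$ then nearly partition $C$, and we use the edges between them. Let $X:=\{x\in C\mid\alpha_x\ge1/2\}$ and $Y:=C\setminus X$. We have
\[
    \Bigl||X|-\sum_x\alpha_x\Bigr|\le\sum_x\min\{\alpha_x,1-\alpha_x\}\le t_v+\bar t_v<4t_v.
\]
By~\eqref{eq:t}, the sum $\sum_x\alpha_x=\frac12(s-1+a(u,C))$ is within $t_v$ of $s/2$. Thus $|X|$ and $|Y|$ lie between $0.45s$ and $0.55s$, and (S1) gives $w(X,Y)>|X||Y|/2>0.123s^2$.

Delete the vertices with $d(x)>\kappa$, of which there are fewer than $0.005s$. Also delete the vertices $y\in Y$ with $\beta_y<1/2$. Each of the latter contributes more than $1/4$ to $\bar t_v<0.03s$, so there are fewer than $0.12s$ of them. The remaining sets $X'$ and $Y'$ satisfy
\[
    w(X',Y')>0.123s^2-0.125s\cdot0.55s>s^2/20.
\]
Restricting the third term of~\eqref{eq:sigma} to $X'\times Y'$ gives $\sigma(u,v)\ge s^2/(80\kappa^2)$. On the other hand, \eqref{eq:t} and~\eqref{eq:two} give $\sigma(u,v)\ge\theta^2\kappa/s$. Therefore
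\[
    \sigma(u,v)^3\ge\Bigl(\frac{\theta^2\kappa}s\Bigr)^2\cdot\frac{s^2}{80\kappa^2}=\frac{\theta^4}{80}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The construction reads only $w^+$ and $\cK$, and Lemma~\ref{lem:count} gives the bound on $|\Eadm|$.

Refine an optimal solution as in Lemma~\ref{lem:stable}. The clusters that contain non-singleton preclusters are unchanged, so they satisfy Definition~\ref{def:good} by (P2) and Lemma~\ref{lem:count}. The other non-singleton clusters are stable. They satisfy the definition by the first statement of Lemma~\ref{lem:walk} if $\rho=\theta\delta/16$, and by the second statement otherwise.
\end{proof}

\appendix
\section{Deferred analysis from Section~\ref{sec:hard}}\label{app:hard}
We use two known results. First, there are a constant $\gamma\in(0,1)$ and a polynomial-time map from formulas $\psi$ to CNF formulas $\psi'$ with the following properties~\cite{Fei}. Each clause of $\psi'$ has three distinct variables, and each variable is in five clauses. If $\psi$ is satisfiable, so is $\psi'$. Otherwise, every assignment violates at least a $\gamma$ fraction of the clauses of $\psi'$.

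Second, there is a constant $h\in(0,1]$ such that, for every perfect square $n$, one can efficiently construct a graph on $[n]$ of maximum degree at most $8$ in which at least $h\min\{|Y|,n-|Y|\}$ edges leave each set $Y$~\cite{GG}.

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $n$ be the smallest perfect square that is at least the number of clauses of every $\psi'_j$. Fix $j$, and write $y_t$ for $y_{j,t}$. Take copies of $\psi'_j$ on disjoint variables so that they have $n'$ clauses $Q_1,\dots,Q_{n'}$ in total, where $n/2\le n'\le n$.

The formula $\Phi_j$ has the clause $Q_t\vee\neg y_t$ for each $t\le n'$. It also has the clauses $y_t\vee\neg y_{t'}$ and $\neg y_t\vee y_{t'}$ for each edge $tt'$ of the graph above. The size bounds and the first two properties are immediate.

Suppose that $\psi_j$ is unsatisfiable. Fix an assignment, and let $Y:=\{t\mid y_t\text{ is true}\}$. At least $\gamma n/2$ of the clauses $Q_t$ are violated. If $n-|Y|\le\gamma n/4$, then at least $\gamma n/4$ of them have $t\in Y$, and the corresponding clauses of $\Phi_j$ are violated. Otherwise, at least $h\gamma|Y|/4$ edges leave $Y$, and each gives a violated clause. So we may take $\mu:=h\gamma/4$.
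\end{proof}

\section{Deferred analysis from Section~\ref{sec:upper}}\label{app:upper}
We show that the test in~\cite[Section 5.2]{AABLS} can admit $\Omega(\eps^{-2})\,\opt$ edges on an instance of \CC. For singleton preclusters, call two vertices \emph{similar} if their values of $\deg+\frac12$ differ by a factor less than $1/\eps$. The test admits similar vertices $u$ and $v$ whenever more than $\eps(\deg u+\deg v+1)$ of their common neighbors are similar to both.

For small $\eps$, let $d_1:=\lfloor1/(4\eps)\rfloor$ and $d_2:=\lfloor d_1/(2\eps)\rfloor$. Let the ``$+$'' edges form the incidence graph of the points and the axis-parallel lines of the grid $[d_2]^{d_1}$. Points have degree $d_1$ and lines have degree $d_2$, so all vertices are similar.

All preclusters are singletons. Indeed, the graph is bipartite, so any $K$ has a vertex with at most $|K|/2$ neighbors in $K$. The first inequality of (P1) then forces $|K|\le2$, and the second rules out $|K|=2$.

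Two points on a common line have a common neighbor, and $\eps(2d_1+1)<1$. So all $|E^+|(d_2-1)/2=\Omega(\eps^{-2})\,\opt$ such pairs are admitted.

\end{document}
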